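# Tagged pedestrian motion among walls: a cube-root law for planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tagged pedestrian, in the sense of Aurell and Djehiche, follows a backward stochastic differential equation that ends at a prescribed target. The drift is her velocity, but the martingale part moves her too. We confine her to a planar domain, assume that the target is known at time zero, and ask how far she has to walk. If the domain has at most $n$ holes, of arbitrary shape, the expected time integral of her speed is at least the geodesic distance to the target divided by $45(n+1)^{1/3}$. This order is attained, even under a speed limit. The largest factor by which she can outperform a deterministic walker is therefore of order $n^{1/3}$ in distance and in time, and $n^{2/3}$ in energy. Without holes she gains nothing. In three dimensions the factor is unbounded even among domains homeomorphic to a ball.

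**MSC 2020:** 60H10, 93E20, 60G44, 52A10

**Keywords:** pedestrian dynamics; backward stochastic differential equations; state constraints; locally convex functions; geodesic distance

## 1 Introduction

In the model of Aurell and Djehiche [2], a *tagged pedestrian* is someone, such as a fire fighter, who must stand at a given target $y_T$ at a given time $T$. Her position solves a backward stochastic differential equation (BSDE),
$$dY_t=b_t\,dt+Z_t\,dB_t,\qquad Y_T=y_T. \tag{1.1}$$
The drift $b$ is her velocity, and $Z$ keeps her position adapted. The model is meant to tell a central planner where to post such people. It is formulated in the whole space, where $Z$ cannot shorten a walk: for deterministic endpoints, taking expectations gives $\mathbb E\int_0^T|b_t|\,dt\ge|Y_0-y_T|$.

Buildings, however, have walls. *If the tagged pedestrian must stay inside a floor plan, does she have to walk the length of the shortest path to her target?*

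She does not. From the middle of a straight corridor, the martingale part carries her to one of the two ends at zero velocity. She cannot choose the end, but if both ends lead to the target she has made progress. This paper determines how much can be gained by repeating the manoeuvre. In the plane, the largest gain grows like the cube root of the number of obstacles.

### 1.1 Related work

#### 1.1.1 BSDEs and martingales in non-convex domains

Buckdahn, Quincampoix and Răşcanu [4] studied when the solution of a given BSDE stays in a closed set. Reflected BSDEs in non-convex domains were treated by Chassagneux, Nadtochiy and Richou [5]. Together with Arnaudon [1], they proved well-posedness in sufficiently regular, bounded, simply connected planar domains. That proof uses convexity of the geodesic distance, which fails when the domain has a hole. Our main result measures the effect of this failure on the cost of reaching a point.

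Stolyarov and Zatitskiy [10] proved a duality between martingales confined to a non-convex set and locally concave functions. Proposition 2.2 below is a version with a drift, and its proof follows their pattern.

#### 1.1.2 Walls and shortest paths

Crowd models of eikonal type [7] send a lone pedestrian along a geodesic. Aurell and Djehiche [3] introduced walls for pedestrians with forward dynamics. We know of no earlier comparison between the cost of a confined BSDE and the geodesic distance in a multiply connected domain.

The closest geometric work is by Dumitrescu and Tóth [6]. For a convex polygon with $n$ convex holes, they show that the largest ratio of geodesic to Euclidean diameter is between $\Omega(n^{1/3})$ and $O(n^{1/2})$. Our extremal example adapts their nested polygons. The last step of our proof combines two devices that they use separately: a quadratic gain along radially monotone paths, and averaging over directions. We also borrow two ideas from shortest path algorithms, namely the decomposition into corridors [8] and the use of coordinate-extreme vertices [11].

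### 1.2 Paper contribution and outline

The main result is Theorem 2.4, a comparison of sharp order between the tagged pedestrian's walking distance and the geodesic distance. It holds for every pair of points in every finitely connected planar domain. No convexity or boundary regularity is assumed, so the geodesic distance is not controlled by the Euclidean size of the domain. The pedestrian may alternate between walking and martingale motion in any way, and only her expected walking distance enters the bound.

The proof extracts a short deterministic path from her value function. We show that this function can be descended, after any small linear tilt, through a fixed set of $O(n+1)$ points, however complicated the walls are.

Section 2 presents the model and the results. Section 3 contains examples, including the one that proves sharpness, and Section 4 concludes. The remaining proofs are in the appendices.

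## 2 The tagged pedestrian model with walls

### List of symbols

- $T\in(0,\infty)$ – the time horizon.
- $B$ – a Brownian motion of any dimension $\ge1$.
- $(\mathcal F_t)$ – the augmented filtration generated by $B$ and an independent $\sigma$-field $\mathcal F_0$.
- $D\subset\mathbb R^d$ – the floor plan, a connected open set.
- $\rho(x,y)$ – the geodesic distance, that is, the infimum of the lengths of paths in $D$ from $x$ to $y$.
- $\mathcal K(D)$ – the functions on $D$ that are convex and 1-Lipschitz on every segment in $D$, or equivalently on every ball in $D$.

A *hole* of $D\subset\mathbb R^2$ is a bounded component of $\mathbb R^2\setminus D$. A *polygon* is a compact connected planar region bounded by finitely many disjoint simple closed polygonal curves. When a polygon serves as a floor plan, $D$ is its interior.

### 2.1 Pedestrian dynamics

**Definition 2.1.** A *route* in $D$ is a continuous adapted solution of (1.1) such that:

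- $b$ and $Z$ are progressively measurable, and $\mathbb E\int_0^T(|b_t|^2+|Z_t|^2)\,dt<\infty$;
- $y_T$ is $\mathcal F_0$-measurable;
- almost surely, $Y_t\in D$ for all $t\in[0,T]$.

The route leads *from $x$ to $y$* if $Y_0=x$ and $y_T=y$.

The velocity $b$ may be the sum of a control and of interaction terms that depend on $Z$ and on the crowd distributions, as in the mean-field type game of [2].

One kind of motion will be used repeatedly. Let $[a,a']\subset D$, let $x=\lambda a+(1-\lambda)a'$ with $0<\lambda<1$, and let $s<s'$. Set $\xi=a$ on an event of probability $\lambda$ determined by $B_{s'}-B_s$, and $\xi=a'$ otherwise. During $[s,s']$ the martingale $\mathbb E[\xi\mid\mathcal F_t]$ moves from $x$ to $\xi$, stays on the segment, and has $b=0$. We call this a *lottery* on $[a,a']$.

### 2.2 Pedestrian preferences

Let the pedestrian choose her velocity. For $1\le q<\infty$ put
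$$\ell_q(x,y):=\inf\,T\Big(\frac1T\,\mathbb E\int_0^T|b_t|^q\,dt\Big)^{1/q},\qquad \ell_\infty(x,y):=\inf\,T\operatorname*{ess\,sup}|b|,$$
where the infima run over routes from $x$ to $y$. By Brownian scaling, these numbers do not depend on $T$. Three of them have a direct meaning:

- $\ell_1$ is the least expected walking distance;
- $\ell_2^2/T$ is the least energy $\mathbb E\int_0^T|b_t|^2dt$;
- $\ell_\infty$ is the least time in which arrival can be guaranteed at speed at most one.

Jensen's inequality and deterministic routes give
$$|x-y|\le\ell_1(x,y)\le\ell_q(x,y)\le\ell_\infty(x,y)\le\rho(x,y). \tag{2.1}$$

#### 2.2.1 The value function

The first result holds in any dimension. It is proved in Appendix A.

**Proposition 2.2.** *Every route in $D$ and every $\phi\in\mathcal K(D)$ satisfy*
$$\phi(Y_0)-\phi(y_T)\le\mathbb E\Big[\int_0^T|b_t|\,dt\,\Big|\,\mathcal F_0\Big]\quad a.s. \tag{2.2}$$
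*For $y\in D$, the function $\ell_1(\cdot,y)$ is the largest element of $\mathcal K(D)$ that vanishes at $y$.*

#### 2.2.2 Comparison with the geodesic distance

In the plane, any gain comes from holes. The first half of the next statement follows from the known convexity of the geodesic distance. Both halves are proved in Appendix B.

**Proposition 2.3.** *If $D\subset\mathbb R^2$ has no holes, then $\ell_q=\rho$ for all $q\in[1,\infty]$. In every polygon with at least one hole, there are points $x,y$ with $\ell_\infty(x,y)<\rho(x,y)$.*

The main theorem gives the size of the gain. Part (i) is proved in Appendices B–D, and part (ii) in Section 3.2.

**Theorem 2.4.** *Let $n\ge0$ be an integer.*

*(i) If $D\subset\mathbb R^2$ has at most $n$ holes, then every route in $D$ satisfies*
$$\rho(Y_0,y_T)\le45\,(n+1)^{1/3}\;\mathbb E\Big[\int_0^T|b_t|\,dt\,\Big|\,\mathcal F_0\Big]\quad a.s. \tag{2.3}$$
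*In particular, $\rho\le45(n+1)^{1/3}\ell_q$ for all $q\in[1,\infty]$.*

*(ii) There are a polygon with at most $n$ holes and interior points $x\ne y$ such that*
$$\rho(x,y)\ge\tfrac1{10}\,(n+1)^{1/3}\,\ell_q(x,y)\qquad\text{for all }q\in[1,\infty].$$

**Remark 2.5.** Part (i) does not assume optimality. It applies to the tagged crowd of [2] under any controls for which the tagged state is a route in $D$, and gives
$$\mathbb E\int_0^T|b_t|^2dt\ \ge\ \frac{\mathbb E[\rho(Y_0,y_T)^2]}{45^2\,T\,(n+1)^{2/3}}.$$
The assumption that the target is known at time zero cannot be dropped. If $y_T$ is the outcome of a lottery, it is reached with $b=0$.

## 3 Examples

### 3.1 A single wall

Let $D=\mathbb R^2\setminus([-1,1]\times\{0\})$, $x=(0,\varepsilon)$ and $y=(0,-\varepsilon)$. Then $\rho(x,y)>2$. A lottery of arbitrarily short duration takes the pedestrian to one of the points $(\pm1,\varepsilon)$, and from there she walks around the tip of the wall. Hence $\ell_\infty(x,y)\le1+2\varepsilon$. As $\varepsilon\to0$, one wall halves the travel time.

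### 3.2 A labyrinth: proof of Theorem 2.4(ii)

For $n<64$ the claim follows from (2.1). Otherwise let $m=\lfloor n^{1/3}\rfloor\ge4$ and $k=m^2$.

As in [6], let $Q_0$ be a regular $m$-gon inscribed in the unit circle, and let the vertices of $Q_{j+1}$ be the midpoints of the sides of $Q_j$. The circumradius of $Q_j$ is $r_j=\cos^j(\pi/m)$. In [6] the obstacles lie along the sides. We keep the sides free and block the space between them.

For $0\le j<k$, the interior of $Q_j\setminus Q_{j+1}$ consists of $m$ open triangles. Shrink their closures by the factor $1-\varepsilon$ about their centroids, and remove the shrunken triangles from $(-2,2)^2$. The resulting domain $D_\varepsilon$ has $m^3\le n$ holes and contains every $\partial Q_j$. Let $x$ be a vertex of $Q_k$ and $y$ a vertex of $Q_0$.

*The tagged pedestrian.* A fair lottery on a side of $Q_j$ leads from a vertex of $Q_{j+1}$ to a vertex of $Q_j$. After $k$ short lotteries she stands at a vertex of $Q_0$. She then walks at most half of $\partial Q_0$. Thus $\ell_\infty(x,y)\le\pi$. This route has
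$$\mathbb E\int_0^T|Z_t|^2dt=1-r_k^2<1. \tag{3.1}$$

*The geodesic distance.* Let $K$ be the closed square with the unshrunken open triangles removed. By the Arzelà–Ascoli theorem and lower semicontinuity of length, $\lim_{\varepsilon\downarrow0}\rho(x,y)$ is at least the length of a shortest path from $x$ to $y$ in $K$.

For $1\le j\le k$, the last point of such a path in $Q_j$ is a vertex of $Q_j$. A vertex of $Q_{j+1}$ and a vertex of $Q_j$ are at least $r_j\sin(\pi/m)$ apart. The length of the path is therefore at least
$$\sin\frac\pi m\sum_{j=1}^{k-1}r_j=(r_1-r_k)\cot\frac{\pi}{2m}>0.41\,m.$$
Here we used $r_1\ge2^{-1/2}$, $r_k\le e^{-\pi^2/2}$ and $\cot(\pi/2m)\ge0.6\,m$.

For small $\varepsilon$ we obtain $\rho(x,y)\ge0.4\,m$. Since $m\ge\frac45(m+1)\ge\frac45(n+1)^{1/3}$ and $0.32/\pi>1/10$, the claim follows from (2.1). ∎

### 3.3 Three dimensions

No bound in terms of topology exists in $\mathbb R^3$. Take $D_\varepsilon$ as above and set
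$$D=\big(D_\varepsilon\times(0,2m)\big)\cup\big((-2,2)^2\times(m,2m)\big).$$
This is a box with disjoint shafts drilled halfway in from below, so it is homeomorphic to a ball.

The planar route, run at height one, gives $\ell_\infty((x,1),(y,1))\le\pi$. A path between these two points either rises above height $m$ or projects to a path in $D_\varepsilon$. In both cases its length is at least $0.4\,m$, and $m$ is arbitrary.

### 3.4 Convex obstacles

The setting of [6] is a special case in which $\ell_1$ is bounded by a multiple of the Euclidean diameter. Let $P$ be a convex polygon $P_0$ with $n$ convex holes. The function $\ell_1(\cdot,y)$ extends continuously to $P$ and is convex on every segment in $P$ (see Appendix D).

Among its maximizers, take one farthest from the origin. This point is not interior to any segment in $P$, so it is a vertex of $P_0$. Therefore, as $y$ approaches $\partial P_0$, the maximum is at most half the perimeter of $P_0$, up to a vanishing error. Theorem 2.4(i) now bounds the geodesic diameter of $P$ by $45\pi(n+1)^{1/3}\operatorname{diam}P_0$. This matches the order of the lower bound in [6].

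## 4 Concluding remarks and research perspectives

On a simply connected planar floor plan, the tagged model with a freely chosen velocity gives the same travel times as a deterministic model. With $n$ obstacles it can be more optimistic by a factor of order $n^{1/3}$, and no more. The extremal example has very narrow corridors and should be read as a worst case.

A quadratic charge on $Z$ does not remove the effect. By (3.1), the labyrinth can be crossed with
$$\mathbb E\int_0^T(|b_t|^2+\lambda|Z_t|^2)\,dt\le\pi^2/T+\lambda,$$
whereas a deterministic route costs at least a constant times $n^{2/3}/T$.

We have not determined what a pointwise bound on $Z$ would change. The best constants in Theorem 2.4 also remain open, as does the growth of $\rho/\ell_1$ with the number of faces of a polyhedral domain in $\mathbb R^3$.

## Appendix A. Proof of Proposition 2.2

Let $O_j\uparrow D$ be open sets with compact closures in $D$. Let $\tau_j$ be the exit time of $Y$ from $O_j$, capped at $T$. Let $A_j$ be the event that the whole path lies in $O_j$, so that $\mathbb P(A_j)\to1$.

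For small $\varepsilon$, the mollification $\phi^\varepsilon$ is smooth near $\overline{O_j}$, with $|\nabla\phi^\varepsilon|\le1$ and $\nabla^2\phi^\varepsilon\ge0$. On $A_j$, Itô's formula gives
$$\phi^\varepsilon(Y_0)-\phi^\varepsilon(y_T)\le\int_0^T|b_t|\,dt-M,\qquad M:=\int_0^{\tau_j}\nabla\phi^\varepsilon(Y_t)\cdot Z_t\,dB_t.$$
We have $\mathbb E[M\mid\mathcal F_0]=0$ and $\mathbb E M^2\le c:=\mathbb E\int_0^T|Z_t|^2dt$.

Let $F\in\mathcal F_0$ be an event on which $Y_0$ and $y_T$ lie in a fixed compact subset of $D$. Since $-\mathbb E[1_{F\cap A_j}M]=\mathbb E[1_{F\setminus A_j}M]$, we get
$$\mathbb E\big[1_{F\cap A_j}(\phi^\varepsilon(Y_0)-\phi^\varepsilon(y_T))\big]\le\mathbb E\Big[1_F\int_0^T|b_t|\,dt\Big]+\sqrt{c\,\mathbb P(A_j^c)}.$$
Letting $\varepsilon\to0$ and then $j\to\infty$ proves (2.2). In particular, $\phi\le\ell_1(\cdot,y)$ whenever $\phi(y)=0$.

It remains to show that $\ell_1(\cdot,y)$, which vanishes at $y$, belongs to $\mathcal K(D)$. Use the interval $[0,T/2]$ for either a straight walk or a lottery on a segment in $D$. From the point reached, follow a nearly optimal route to $y$, rescaled to $[T/2,T]$ and driven by the later increments of $B$. The walk shows that $\ell_1(\cdot,y)$ is 1-Lipschitz on the segment, and the lottery shows that it is convex there. ∎

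## Appendix B. Reduction to polygons

Let $P$ be a polygon and let $x\ne y$ be interior points. Write $V$ for the set consisting of $x$, $y$ and the vertices of $P$. Call $(P,x,y)$ *generic* if no two points of $V$ share a coordinate and no three are collinear. The distance $\rho$ extends continuously to $P$, where it equals the length of a shortest path in $P$.

**Lemma B.1.** *Suppose that $\rho(x,y)\le C\ell_1(x,y)$ for every generic $(P,x,y)$ with at most $n$ holes. Then $\rho\le C\ell_1$ in every planar domain with at most $n$ holes.*

*Proof.* Both sides are continuous in $x$, so we may assume that $x$ and $y$ share no coordinate. Let $K_j\subset D$ be increasing compact connected sets that contain $x$ and $y$ and whose interiors exhaust $D$.

Take the squares of a fine grid that meet $K_j$, and enlarge each slightly. Their union is a polygon in $D$ with $K_j$ in its interior. Fill in those of its holes that lie in $D$. Each remaining hole meets $\mathbb R^2\setminus D$ and hence contains a whole hole of $D$, so at most $n$ remain. A small perturbation of the vertices gives a generic triple $(P_j,x,y)$ with $K_j\subset\operatorname{int}P_j\subset D$.

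Let $\phi_j$ be the function $\ell_1(\cdot,y)$ of $P_j$. Then $\phi=\limsup_j\phi_j$ belongs to $\mathcal K(D)$ and vanishes at $y$. The geodesic distance in $D$ is at most the one in $P_j$. By Proposition 2.2, we conclude that $\rho(x,y)\le C\phi(x)\le C\ell_1(x,y)$ in $D$. ∎

*Proof of Proposition 2.3.* In a polygon without holes, $\rho(\cdot,y)$ is convex on every segment [9]. It therefore belongs to $\mathcal K$, and $\rho\le\ell_1$ by Proposition 2.2. Lemma B.1 and (2.1) give the first claim.

In a polygon with a hole, take a shortest non-contractible closed curve. It is polygonal. The distance $\rho$ between two of its points is the length of the shorter arc joining them, since a shortcut would produce a shorter non-contractible curve.

Choose $x$ inside a short straight piece $[a,a']$ of the curve, away from the vertices, and let $y$ be the opposite point of the curve. Then
$$\max\{\rho(a,y),\rho(a',y)\}<\rho(x,y).$$
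This strict inequality persists when the segment and $y$ are moved slightly into the interior. A short lottery on $[a,a']$, followed by a walk, bounds $\ell_\infty(x,y)$ by the left side. ∎

## Appendix C. Taut paths

In Appendices C and D, $(P,x,y)$ is generic and $P$ has at most $n$ holes.

A *taut path* is a simple polygonal path $(v_0,\dots,v_k)$ in $P$, with all $v_j\in V$, that bends only around obstacles. Precisely, for $0<j<k$ the point $v_j$ is a vertex of $P$, and near $v_j$ the complement of $P$ lies in the angle smaller than $\pi$ formed by the path. There are finitely many taut paths. Their subpaths and reversals are taut.

The set $V$ may be arbitrarily large. The next lemma selects a subset whose size depends only on $n$.

**Lemma C.1.** *There is a set $\mathcal N\subset V$, with $x,y\in\mathcal N$ and $|\mathcal N|\le16(n+1)$, that has the following property. Take a taut path from $v_0\in\mathcal N\setminus\{y\}$ to $y$, and let $(v_0,\dots,v_k)$ be its part up to the next point of $\mathcal N$. Then at least one of the following holds:*

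*(a) Both coordinates are monotone along $(v_0,\dots,v_k)$.*

*(b) For $0<j<k$, every taut path from $v_j$ to $y$ begins with $[v_j,v_{j-1}]$ or with $[v_j,v_{j+1}]$.*

*Proof.* **Step 1: two graphs.** Fix $i\in\{1,2\}$. A *chord* is a component of the intersection of $P$ with a line on which the $i$-th coordinate is constant. Collapsing each chord to a point gives the Reeb graph $R_i$ and a projection $\pi_i:P\to R_i$.

The graph $R_i$ is finite and homotopy equivalent to $P$, so its cycle rank is at most $n$. The $i$-th coordinate is strictly monotone along its edges. By genericity, $\pi_i$ is injective on $V$, and the nodes of $R_i$ have degree one or three.

A node of degree three is the chord through a reflex vertex whose two edges lie on the same side of that chord. Two branches of $R_i$ leave on this side, separated by the obstacle. We call them the *legs* of the node.

Say that a taut path has an *$i$-turn* at an inner vertex if its $i$-th coordinate has a local extremum there. By tautness, its projection then passes through a node of degree three, from one leg to the other. Away from $i$-turns the coordinate is strictly monotone. Hence *the projection of a taut path is locally injective*.

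**Step 2: the set $\mathcal N$.** Mark $\pi_i(x)$ and $\pi_i(y)$ as additional nodes. Repeatedly delete unmarked leaves together with their edges, and call the remaining graph $C_i$. Since $R_i$ is $C_i$ with trees attached, a locally injective path with both ends in $C_i$ stays in $C_i$.

The graph $C_i$ has at most two leaves. By Euler's formula, it has at most $2n$ nodes of degree three. These nodes and the two marked points divide $C_i$ into at most $3n+1$ open arcs.

A *hairpin* is a point of such an arc at which the $i$-th coordinate has a local extremum along the arc. It has degree three in $R_i$, so it is the image of exactly one point of $V$. If an arc has at least two hairpins, we call the open subarc between the first and the last a *corridor*.

Let $\mathcal V$ be the smallest subset of $V$ that contains $x$ and $y$ and, with each point $v$, contains all vertices of all taut paths from $v$ to $y$. Call these paths, for $v\in\mathcal V$, *relevant*. By induction, relevant paths project into $C_i$.

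Let $\mathcal N$ consist of those $v\in\mathcal V$ for which, for $i=1$ or $i=2$, the point $\pi_i(v)$ is marked, has degree three in $C_i$, or is the first or last hairpin of an arc. Then
$$|\mathcal N|\le2+2\big(2n+2(3n+1)\big)\le16(n+1).$$
If a relevant path has an $i$-turn at $v\notin\mathcal N$, then $\pi_i(v)$ is a hairpin inside a corridor.

**Step 3: a corridor carries only one taut path.** Let $I\subset C_i$ be a corridor with ends $\pi_i(a)$ and $\pi_i(a')$, where $a,a'\in V$. We claim that two taut paths with the same endpoints, both projecting into $\bar I$, coincide.

Both projections run injectively through the same subinterval of $\bar I$. When they pass a hairpin, both paths have an $i$-turn, so both are at the unique point of $V$ on that chord. Cut the paths at these points.

Corresponding pieces are graphs of piecewise linear functions $f$ and $g$ of the $i$-th coordinate, with equal end values. The region between the graphs lies in $P$, because corresponding points lie on the same chord. Where $f>g$, a concave kink of $f$ or a convex kink of $g$ would, by tautness, put part of the complement of $P$ into this region. Thus $f-g$ is convex on each component of $\{f>g\}$ and vanishes at its ends. So $f\le g$, and by symmetry $f=g$. This proves the claim.

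**Step 4: conclusion.** Neither $\pi_i(x)$ nor $\pi_i(y)$ lies in $\bar I$, and the ends of $I$ are hairpins. A relevant path can therefore enter or leave $\pi_i^{-1}(I)$ only at $a$ or $a'$. If it enters at one, local injectivity forces it to leave at the other. By Step 3, all such crossings follow a single taut path $\sigma$ between $a$ and $a'$.

Step 3 also shows that a relevant path starting at an inner vertex of $\sigma$ first follows $\sigma$ to $a$ or to $a'$. Induction on the construction of $\mathcal V$ now shows that every point of $\mathcal V$ projecting into $I$ is an inner vertex of $\sigma$.

Let $(v_0,\dots,v_k)$ be as in the lemma, and suppose that (a) fails. Then there is an $i$-turn at some $v_j\notin\mathcal N$, so $\pi_i(v_j)$ lies in a corridor $I$. The points $a$ and $a'$ are not among $v_1,\dots,v_{k-1}$, for they would then belong to $\mathcal N$. Hence $(v_0,\dots,v_k)$ projects into $\bar I$, and its endpoints lie on $\sigma$. By Step 3 it is a subpath of $\sigma$ or of its reversal. Property (b) follows from the previous paragraph. ∎

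## Appendix D. Proof of Theorem 2.4(i)

Let $\phi=\ell_1(\cdot,y)$ in the interior of $P$. This function is 1-Lipschitz for $\rho$, so it extends continuously to $P$. The extension is convex on every segment in $P$. Indeed, each inner point of such a segment is the centre of an open half-disc in $\operatorname{int}P$ whose diameter lies along the segment.

For $p\in\mathbb R^2$ define
$$\phi_p(v):=\phi(v)-p\cdot v,\qquad G_p(v,w):=\phi_p(v)-\phi_p(w)=\phi(v)-\phi(w)+p\cdot(w-v).$$

**Lemma D.1.** *For every $v\in V\setminus\{y\}$ and $|p|\le1$, there is a taut path from $v$ to $y$ along which $\phi_p\le\phi_p(v)$.*

*Proof.* Fix $c>\phi_p(v)$, and let $W$ be the component of $\{\phi_p<c\}\subset P$ that contains $v$. Define $\psi(w)=c+p\cdot w$ on $W$, and $\psi=\phi$ elsewhere.

For a disc $U\subset\operatorname{int}P$, the set $U\cap\{\phi_p<c\}$ is convex. It is thus either contained in $W$ or disjoint from $W$. So $\psi|_U$ is either $\phi$ or the maximum of $\phi$ and $w\mapsto c+p\cdot w$. Hence $\psi\in\mathcal K(\operatorname{int}P)$. Since $\psi>\phi$ on the relatively open set $W$, the maximality in Proposition 2.2 forces $y\in W$.

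The set $W$ is polygonally connected, so the compact set $\{\phi_p\le c\}$ contains a shortest path from $v$ to $y$. By convexity, any segment in $P$ that joins two points of this path lies in $\{\phi_p\le c\}$, and is therefore part of the path. The path thus bends only at reflex vertices, with the obstacle inside the angle. In other words, it is taut.

There are finitely many taut paths, so one of them serves for a sequence $c\downarrow\phi_p(v)$. ∎

**Lemma D.2.** *For every $v\in\mathcal N\setminus\{y\}$ and $|p|\le\frac12$, there is $w\in\mathcal N\setminus\{v\}$ such that*
$$G_p(v,w)\ge0,\qquad\rho(v,w)\le\sqrt2\,|v-w|+4\,G_p(v,w). \tag{D.1}$$

*Proof.* Follow the path of Lemma D.1 from $v=v_0$ to the next point $w=v_k$ of $\mathcal N$. Then $G_p(v,v_j)\ge0$ for all $j$. In case (a) of Lemma C.1, this piece has length at most $\sqrt2|v-w|$, and (D.1) follows.

In case (b), put $\Delta_j=v_j-v_{j-1}$ and $e_j=\Delta_j/|\Delta_j|$. Consider the non-constant affine functions
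$$g_j(h):=G_{p+h}(v_{j-1},v_j)=g_j(0)+h\cdot\Delta_j$$
on the open half-disc $H=\{h:|h|<\frac12,\ h\cdot e_1>0\}$. We claim that they are all positive on $H$.

This holds for $j=1$, because $g_1(0)\ge0$. Suppose it holds for some $j<k$, and let $h\in H$. Apply Lemma D.1 at $v_j$ with the tilt $p+h$. By (b), one of $v_{j-1}$ and $v_{j+1}$ has a value of $\phi_{p+h}$ at most $\phi_{p+h}(v_j)$. It is not $v_{j-1}$, since $g_j(h)>0$. So $g_{j+1}\ge0$ on $H$. A non-constant affine function that is nonnegative on an open set is positive there, which proves the claim.

By continuity, $g_j\ge0$ on $\bar H$. Taking $h=(e_1-e_j)/4\in\bar H$ gives
$$|\Delta_j|\le e_1\cdot\Delta_j+4g_j(0).$$
Summing over $j$ yields $\rho(v,w)\le|v-w|+4G_p(v,w)$. ∎

We now construct a short path from $x$ to $y$. Translate and scale so that $y=0$ and $\phi(x)=1$. By (2.1), $\phi(v)\ge|v|$ on $P$, and in particular $|x|\le1$. Put
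$$\theta:=\tfrac1{24}(n+1)^{-1/3}.$$

**Step 1: slow descent occurs for few tilts.** For $v\in\mathcal N\setminus\{y\}$, define the compact convex set
$$S_v:=\{p:\ |p|\le\tfrac12,\ \ G_p(v,w)\le\theta\rho(v,w)\text{ for all }w\in\mathcal N\}.$$
Let $p\in S_v$, and let $w$ be given by Lemma D.2. Since $4\theta\le\frac16$, (D.1) implies
$$\rho(v,w)<2|v-w|. \tag{D.2}$$
For $p'=p+2\theta(w-v)/|w-v|$ we then have $G_{p'}(v,w)\ge2\theta|w-v|>\theta\rho(v,w)$. So $p'\notin S_v$.

Every point of $S_v$ is thus within $2\theta$ of the boundary of $S_v$. As $S_v$ is convex and has perimeter at most $\pi$, its area is at most $2\pi\theta$.

Let $\zeta$ be uniformly distributed in the disc $\{|\zeta|<\frac14\}$, and put $p(v)=\zeta+v/8$. Call $v$ *slow* if $p(v)\in S_v$. Each $v$ is slow with probability at most $32\theta$. We may therefore fix $\zeta$ so that at most $512\,\theta(n+1)$ points of $\mathcal N$ are slow.

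**Step 2: a potential.** Define
$$\Phi(v):=\phi(v)-\zeta\cdot v-\tfrac1{16}|v|^2.$$
Then $\Phi(y)=0$, $\Phi(x)<\frac54$, and
$$\Phi(v)-\Phi(w)=G_{p(v)}(v,w)+\tfrac1{16}|w-v|^2. \tag{D.3}$$

Suppose that $|v|<2$, $\Phi(v)<\frac54$ and $G_{p(v)}(v,w)\ge0$. We claim that $|w|<2$. Otherwise some point $u=(1-t)v+tw$, with $0<t\le1$, has $|u|=2$. Since $(1-t)\phi(v)+t\phi(w)\ge|u|$, we would get
$$\tfrac54\le(1-t)\phi(v)+t\phi(w)-\zeta\cdot u-\tfrac1{16}|u|^2=\Phi(v)-t\,G_{p(v)}(v,w)-\tfrac{t^2}{16}|w-v|^2<\tfrac54,$$
a contradiction.

**Step 3: the descent.** Start at $x$. Suppose that we have reached $v\in\mathcal N\setminus\{y\}$ with $|v|<2$ and $\Phi(v)<\frac54$. Then $|p(v)|\le\frac12$, and there are two cases.

- If $v$ is not slow, move to some $w\in\mathcal N$ with $G_{p(v)}(v,w)>\theta\rho(v,w)$. By (D.3),
$$\rho(v,w)\le\frac{\Phi(v)-\Phi(w)}\theta.$$

- If $v$ is slow, move to the point $w$ given by Lemma D.2 for $p=p(v)$. By (D.2) and (D.3),
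$$\rho(v,w)\le8\sqrt{\Phi(v)-\Phi(w)}\le\frac{\Phi(v)-\Phi(w)}\theta+16\,\theta.$$

In both cases $\Phi$ decreases strictly, and $|w|<2$ by Step 2. So the procedure can be continued, never revisits a point, and ends at $y$. Summing over its steps gives
$$\rho(x,y)\le\frac5{4\theta}+16\,\theta\cdot512\,\theta(n+1)=\Big(30+\frac{128}9\Big)(n+1)^{1/3}<45(n+1)^{1/3}.$$

**Step 4: general domains and random endpoints.** Put $C=45(n+1)^{1/3}$. We have shown that $\rho(x,y)\le C\ell_1(x,y)$ for generic triples. By Lemma B.1, this holds in every planar domain $D$ with at most $n$ holes.

Given a route in $D$, apply (2.2) to $\ell_1(\cdot,y')$ for each $y'$ in a countable dense subset of $D$. Almost surely, for all such $y'$,
$$C^{-1}\rho(Y_0,y')\le\ell_1(Y_0,y')\le\mathbb E\Big[\int_0^T|b_t|\,dt\,\Big|\,\mathcal F_0\Big]+\rho(y_T,y').$$
Letting $y'\to y_T$ proves (2.3). ∎

## References

[1] M. Arnaudon, J.-F. Chassagneux, S. Nadtochiy and A. Richou. Martingales on a Euclidean manifold with a boundary and reflected BSDEs in non-convex domains. arXiv:2512.13200.

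[2] A. Aurell and B. Djehiche. Modeling tagged pedestrian motion: a mean-field type game approach. arXiv:1801.08777.

[3] A. Aurell and B. Djehiche. Behavior near walls in the mean-field approach to crowd dynamics. arXiv:1907.07407.

[4] R. Buckdahn, M. Quincampoix and A. Răşcanu. Viability property for a backward stochastic differential equation and applications to partial differential equations. *Probab. Theory Related Fields* 116, 2000.

[5] J.-F. Chassagneux, S. Nadtochiy and A. Richou. Reflected BSDEs in non-convex domains. *Probab. Theory Related Fields* 183, 2022.

[6] A. Dumitrescu and C. D. Tóth. Maximal distortion of geodesic diameters in polygonal domains. arXiv:2304.03484. Preliminary version in *IWOCA 2023*, LNCS 13889.

[7] R. L. Hughes. A continuum theory for the flow of pedestrians. *Transp. Res. Part B* 36, 2002.

[8] S. Kapoor, S. N. Maheshwari and J. S. B. Mitchell. An efficient algorithm for Euclidean shortest paths among polygonal obstacles in the plane. *Discrete Comput. Geom.* 18, 1997.

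[9] R. Pollack, M. Sharir and G. Rote. Computing the geodesic center of a simple polygon. *Discrete Comput. Geom.* 4, 1989.

[10] D. M. Stolyarov and P. B. Zatitskiy. Theory of locally concave functions and its applications to sharp estimates of integral functionals. arXiv:1412.5350.

[11] H. Wang. A new algorithm for Euclidean shortest paths in the plane. arXiv:2102.12589.
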